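\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{The proportion of unsatisfiable 2-CNFs supported on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph with $m$ edges can be turned into a 2-CNF in $4^m$ ways, by reading
each edge as a clause and choosing the signs of its two literals. Karve and
Hirani proved that a simple graph admits an unsatisfiable choice exactly when
it contains a subdivision of one of four small graphs. We show that the same
four graphs determine how many choices are unsatisfiable, up to a factor of
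three. Let $u$ be the proportion of unsatisfiable choices, and let $q$ be the
proportion of edge subsets that contain a homeomorphic copy of one of the four.
For every finite graph we prove
\[
 \tfrac12q\le u\le\tfrac32q
 \qquad\text{and}\qquad
 (1-q)^2\le1-u\le(1-q)^{\log_2(4/3)}.
\]
The constants $1/2$, $3/2$ and $\log_2(4/3)$ are best possible. Thus, when the
signs are independent and uniform, locating the 2-SAT transition on any fixed
or random graph is equivalent to a problem in bond percolation. The proof rests
on an exact formula for $u$ and an inequality for flow polynomials.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{2-CNF} is a conjunction of clauses, each a disjunction of two literals.
It is \emph{satisfiable} if some assignment of truth values makes every clause
true. Its \emph{support} is the graph with a vertex for each variable and an
edge for each clause. Conversely, a \emph{signing} of a graph $G$ puts a sign
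on each end of each edge, and so turns an edge $vw$ into one of
\[
 v\vee w,\qquad v\vee\neg w,\qquad \neg v\vee w,\qquad \neg v\vee\neg w .
\]
We write $u(G)$ for the proportion of signings of $G$ that give an
unsatisfiable 2-CNF. Graphs are finite, and may have loops and multiple edges
unless they are called simple.

Karve and Hirani~\cite{KH} determined when $u(G)$ is positive. Let $\U$ be the
family of graphs having a subgraph homeomorphic to one of the following:
\begin{enumerate}[a)]
\item the \emph{butterfly}, two triangles with one common vertex;
\item the \emph{dumbbell}, two disjoint triangles joined by an edge;
\item the complete graph $K_4$;
\item the complete tripartite graph $K_{1,1,3}$.
\end{enumerate}
Their theorem says that a simple graph $G$ has $u(G)>0$ if and only if
$G\in\U$.

We ask whether these four graphs also control the size of $u(G)$. There are
reasons to doubt it. Minimally unsatisfiable 2-CNFs have supports of
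arbitrarily large cycle rank; see the classification by Abbasizanjani and
Kullmann~\cite{AK}. An unsatisfiable 2-CNF can therefore be satisfiable on
every copy of the four graphs. Moreover, the copies in a general graph may be
exponentially numerous and may overlap heavily.

Nevertheless the answer is yes. Let $G_p$ be the random spanning subgraph of
$G$ that keeps each edge independently with probability $p$, and put
\[
 q(G)=\PP(G_{1/2}\in\U).
\]
We prove that $q(G)/2\le u(G)\le 3q(G)/2$ for every graph $G$. The butterfly
and the dumbbell attain the lower bound, and $K_{1,1,3}$ attains the upper
bound. We also prove that $1-u(G)$ lies between two fixed powers of $1-q(G)$,
which is the informative comparison when satisfiability is unlikely. The
theorem of Karve and Hirani is the statement that $u$ and $q$ vanish together.
It follows from our inequalities and is not used in their proof.

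Earlier work on the probability of satisfiability has mostly concerned
particular distributions of the support. For uniformly random clauses,
Chv\'atal and Reed~\cite{CR} and Goerdt~\cite{Go} located the threshold.
Bollob\'as, Borgs, Chayes, Kim and Wilson~\cite{BBCKW} found the width of the
scaling window, and Ravelomanana~\cite{Ra} recently determined the limiting
probability inside it. Thresholds are also known for prescribed literal
degrees~\cite{CFS}, non-uniform variable frequencies~\cite{FR} and
inhomogeneous models given by a kernel~\cite{HS}. Dovgal, de Panafieu and
Ravelomanana~\cite{DPR} enumerated satisfiable 2-CNFs exactly by their numbers
of variables and clauses.

The analogy with percolation is well established in this literature. The
closest precedent for our result is the comparison in~\cite{BBCKW} between the
consequences of a literal and a component of a random graph; see
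also~\cite{ABL}. We know of no earlier comparison of the probability of
unsatisfiability with that of a percolation event that holds, with absolute
constants, on all graphs. Our method draws on Zaslavsky's geometry of signed
graphs~\cite{Za91} and on the convolution formula for the Tutte polynomial, due
to Etienne and Las Vergnas~\cite{EL} and to Kook, Reiner and
Stanton~\cite{KRS}.

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:transform}
reduces inequalities for averages over connected subgraphs to inequalities for
a transform. In Section~\ref{sec:exact} we prove Theorem~\ref{thm:exact}, which
expresses $1-u(G)$ exactly as the expected product of certain weights over the
components of $G_{1/2}$. These weights can be negative, so they cannot be
estimated one at a time. Section~\ref{sec:thetas} gives the flow polynomial
inequality that we need, and Section~\ref{sec:bounds} bounds the averages of
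the weights. The main result is Theorem~\ref{thm:main} in
Section~\ref{sec:main}, which is followed by its consequences for random
supports. Section~\ref{sec:conclusion} relates it to the classical model.

\section{Preliminaries}\label{sec:prelim}

For a set $X$ of edges, let $r(X)$ be the size of a largest forest in $X$ and
let $\beta(X)=|X|-r(X)$ be its \emph{cycle rank}. We identify an edge set with
the graph it forms when isolated vertices do not matter. We write $X^\circ$ for
the set of edges that lie on cycles of $X$, so $X^\circ$ is bridgeless and
$\beta(X^\circ)=\beta(X)$. A loop counts as a cycle and as a block. The graph
$F/Y$ is obtained from $F$ by contracting the edges of $Y$, keeping all loops
and multiple edges that this creates among the other edges. The bracket
$[\,\cdot\,]$ is $1$ if the statement in it is true and $0$ otherwise.

A \emph{theta} consists of two distinct vertices, its \emph{branch vertices},
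joined by three internally disjoint paths. A bridgeless edge set of cycle rank
two is either a theta or a pair of cycles with at most one common vertex. Put
$\vartheta(X)=[X^\circ\text{ is a theta}]$. The following description of $\U$
is essentially in~\cite{KH}. We include a proof that covers multigraphs.

\begin{lem}\label{lem:U}
If $C$ is a connected graph, then $[C\in\U]=[\beta(C)\ge2]-\vartheta(C)$.
\end{lem}
\begin{proof}
The graph $C$ contains a homeomorphic copy of the butterfly or the dumbbell
exactly when it has two cycles with at most one common vertex. Since $K_4$ and
$K_{1,1,3}$ have cycle rank three, this settles the case $\beta(C)\le2$. It
also settles the case in which two different blocks contain cycles.

Otherwise some block has cycle rank at least three. An ear decomposition of
this block gives a theta and a path $Q$ that meets the theta only in its two
distinct ends. If these are the branch vertices, the union is homeomorphic to
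$K_{1,1,3}$. If they are interior to different paths of the theta, it is
homeomorphic to $K_4$. In the remaining case both ends lie on one path of the
theta. Then $Q$ and the segment between its ends form a cycle that meets the
union of the other two paths in at most one vertex.
\end{proof}

The \emph{Tutte polynomial} of $F$ is
\[
 T(F;x,y)=\sum_{X\subseteq F}(x-1)^{r(F)-r(X)}(y-1)^{\beta(X)}.
\]
We write $P_F(y)=T(F;0,y)$, which is the flow polynomial up to sign and a
change of variable. We use the following facts; see~\cite{BO}.
\begin{enumerate}[(T1)]
\item The Tutte polynomial has nonnegative integer coefficients and is
multiplicative over blocks. A loop contributes the factor $y$. If $F$ has a
bridge then $P_F=0$, and otherwise $P_F$ is monic of degree $\beta(F)$. If $F$
has an edge then $P_F(0)=0$.
\item The number of nowhere-zero $\mathbb Z_2$-flows on $F$ is
$(-1)^{\beta(F)}P_F(-1)$.
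\item If $F$ is a block with at least two edges, then the coefficient of $y$ in
$P_F$ is positive (Crapo~\cite{Cr}).
\item Let $M=(\nu_e)$ be a finite family of vectors in a Euclidean space, with
Tutte polynomial defined by taking $r$ to be linear rank. There are $T(M;2,0)$
choices of signs $\varepsilon_e=\pm1$ for which some $\xi$ has
$\varepsilon_e\nu_e\cdot\xi>0$ for all $e$. There are $T(M;0,2)$ choices for
which $\sum_e\lambda_e\varepsilon_e\nu_e=0$ has a solution with all
$\lambda_e>0$ (Zaslavsky~\cite{Za75}, Las Vergnas~\cite{LV}).
\end{enumerate}

\section{Inequalities between transforms suffice}\label{sec:transform}

For a real function $h$ on the edge sets of a graph, define its
\emph{transform} by
\[
 \widehat h(F)=\sum_{X\subseteq F}(-1)^{r(F)-r(X)}h(X).
\]
The transform of $z^{\beta(X)}$ is $P_F(1+z)$. For a connected graph $H$, let
$\avg h_H$ be the mean of $h(A)$ over the edge sets $A$ of the connected
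spanning subgraphs of $H$. The next proof is that of the convolution
formula~\cite{EL,KRS}, with a general function in place of $z^{\beta(X)}$.

\begin{lem}\label{lem:transform}
Let $h$ and $f$ be functions on the edge sets of a graph $H$.
\begin{enumerate}[a)]
\item We have $f=\widehat h$ if and only if
$h(A)=\sum_{F\subseteq A}(-1)^{\beta(A)-\beta(F)}f(F)$ for all $A$.
\item If $H$ is connected and $\widehat h(F)\ge0$ for all $F$, then
$\avg h_H\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $r(X)=|X|-\beta(X)$, the equation $f=\widehat h$ reads
\[
 (-1)^{\beta(F)}f(F)=\sum_{X\subseteq F}(-1)^{|F|-|X|}(-1)^{\beta(X)}h(X).
\]
Inclusion--exclusion gives a). Now sum the formula in a) over connected
spanning $A$. A set $A\supseteq F$ is connected and spanning in $H$ exactly
when $A\setminus F$ is so in $H/F$, where its cycle rank is
$\beta(A)-\beta(F)$. The sum is therefore $\sum_F\widehat h(F)\,T(H/F;1,0)$,
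which is nonnegative by (T1).
\end{proof}

Let $b_k$ be the transform of $[\beta(X)=k]$ and let $\Theta$ be the transform
of $\vartheta$. Then
\[
 P_F(1+z)=\sum_kb_k(F)z^k,
\]
so $b_k\ge0$ by (T1). We abbreviate $b_0(F)=P_F(1)$ to $b(F)$. Part c) of the
next lemma is a case of Weisner's theorem on M\"obius functions; see~\cite{Ro}.

\begin{lem}\label{lem:b}
Let $F$ be a graph.
\begin{enumerate}[a)]
\item If $Y\subseteq F$ is bridgeless, the transform of $[X^\circ=Y]$ at $F$ is
$b(F/Y)$.
\item $\Theta(F)$ is the sum of $b(F/Y)$ over the thetas $Y\subseteq F$, and
$0\le\Theta(F)\le b_2(F)$.
\item For every edge $e$, the sum of $b(F/C)$ over the cycles $C$ containing
$e$ is $b(F)$.
\end{enumerate}
\end{lem}
\begin{proof}
The sets with $X^\circ=Y$ are the sets $X=Y\cup Z$ with $Z$ a forest of $F/Y$,
and for these $r(F)-r(X)=r(F/Y)-|Z|$. This gives a). Summing a) over thetas,
and then over all bridgeless sets of cycle rank two, gives b).

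For c), write $b(F)$ as the sum of $(-1)^{r(F)-r(X)}$ over forests $X$. If
$e\notin X$ and $X\cup\{e\}$ is a forest, the terms of $X$ and $X\cup\{e\}$
cancel. For each remaining $X$, the set $X\cup\{e\}$ has the same rank as $X$
and has exactly one cycle, which contains $e$. Every set whose only cycle
contains $e$ arises once in this way. Now apply a).
\end{proof}

\section{An exact formula for $u(G)$}\label{sec:exact}

Define the \emph{weight} of an edge set $X$ by
\begin{equation}\label{eq:W}
 W(X)=2^{1-\beta(X)}-\sum_{F\subseteq X}
      (-1)^{\beta(X)-\beta(F)}\,2^{-\beta(F)}P_F(2).
\end{equation}
Only bridgeless sets $F$ contribute. A forest, or an isolated vertex, has
weight $1$.

\begin{thm}\label{thm:exact}
For every graph $G$ we have $1-u(G)=\E\prod_CW(C)$, where $C$ runs over the
components of $G_{1/2}$.
\end{thm}
\begin{proof}
Let $G=(V,E)$ and let $(\delta_v)$ be the standard basis of $\mathbb R^V$.
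Order the ends $v,w$ of each edge $e$, and write their signs as $\varepsilon_e$
and $-\sigma_e\varepsilon_e$. Signings then correspond to pairs
$\sigma,\varepsilon\in\{\pm1\}^E$. Put $\nu_e=\delta_v-\sigma_e\delta_w$. We
first fix $\sigma$ and find the number $N(\sigma)$ of $\varepsilon$ that give a
satisfiable 2-CNF.

Call $F\subseteq E$ \emph{balanced} if each of its cycles has an even number of
edges with $\sigma_e=-1$. Let
\[
 L_F=\{\xi\in\mathbb R^V:\nu_e\cdot\xi=0\text{ for all }e\in F\}.
\]
On a balanced component of $(V,F)$, the solutions of these equations are the
multiples of one vector with entries $\pm1$. On an unbalanced component the
only solution is zero. Hence $L_F$ contains a vector with no zero coordinate if
and only if $F$ is balanced. Also, the size of $(\nu_e)_{e\in F}$ minus its
linear rank is
\begin{equation}\label{eq:nullity}
 n(F)=\beta(F)-\#\{\text{unbalanced components of }F\}.
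\end{equation}

Given $\varepsilon$, consider the cone
$K=\{\xi:\varepsilon_e\nu_e\cdot\xi\ge0\text{ for all }e\in E\}$. A satisfying
assignment, written with entries $\pm1$, lies in $K$. Conversely, the signs of
a vector in $K$ with no zero coordinate form a satisfying assignment, because
two nonzero numbers with nonnegative sum cannot both be negative. Let
$F(\varepsilon)$ be the set of $e$ for which $\nu_e$ is orthogonal to all of
$K$. The cone $K$ spans $L_{F(\varepsilon)}$ and has interior points in this
subspace. So the 2-CNF is satisfiable if and only if $F(\varepsilon)$ is
balanced.

We claim that $F(\varepsilon)=F$ if and only if both of the following hold:
\begin{enumerate}[a)]
\item some $\xi\in L_F$ has $\varepsilon_e\nu_e\cdot\xi>0$ for every
$e\notin F$;
\item $\sum_{e\in F}\lambda_e\varepsilon_e\nu_e=0$ for some positive numbers
$\lambda_e$.
\end{enumerate}
Indeed, a) gives $F(\varepsilon)\subseteq F$ and b) gives the reverse
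inclusion. Conversely, suppose $F(\varepsilon)=F$. For each $e\notin F$ choose
a point of $K$ at which the inequality for $e$ is strict. The sum $\xi$ of
these points satisfies a). By Farkas' lemma, each $-\varepsilon_e\nu_e$ with
$e\in F$ is a nonnegative combination of the vectors $\varepsilon_g\nu_g$,
$g\in E$. Adding these relations gives a nonnegative linear dependence that is
positive on $F$. Its scalar product with $\xi$ shows that its coefficients
vanish outside $F$, which gives b).

Condition b) involves only the signs on $F$. If $F$ is balanced, then
$n=\beta$ on its subsets, so by (T5) there are $P_F(2)$ choices of these signs.
Condition a) involves only the other signs. By (T5), applied to the orthogonal
projections of $(\nu_e)_{e\notin F}$ to $L_F$, the number of choices for them
is $\sum_{A\supseteq F}(-1)^{n(A)-n(F)}$. Therefore
\[
 N(\sigma)=\sum_{A\subseteq E}(-1)^{n(A)}
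 \sum_{\substack{F\subseteq A\\ F\text{ balanced}}}(-1)^{\beta(F)}P_F(2).
\]
By \eqref{eq:nullity} and (T1), the term of $A$ is the product over the
components $C$ of $(V,A)$ of
\begin{equation}\label{eq:factor}
 \bigl(2[C\text{ balanced}]-1\bigr)
 \sum_{F\subseteq C}[F\text{ balanced}]\,(-1)^{\beta(C)-\beta(F)}P_F(2).
\end{equation}
If $C$ is balanced then so are all its subsets, and the sum in
\eqref{eq:factor} equals $1$ by Lemma~\ref{lem:transform}\,a) with $h=1$. Thus
\eqref{eq:factor} equals
\[
 2[C\text{ balanced}]
 -\sum_{F\subseteq C}[F\text{ balanced}]\,(-1)^{\beta(C)-\beta(F)}P_F(2).
\]
Now choose $\sigma$ uniformly. A set $F$ is balanced with probability
$2^{-\beta(F)}$, so this factor has mean $W(C)$. The factors of different
components are independent. Hence
\[
 1-u(G)=2^{-|E|}\,\E N(\sigma)=2^{-|E|}\sum_{A\subseteq E}\prod_CW(C).\qedhere
\]
\end{proof}

\section{Blocks contain many thetas}\label{sec:thetas}

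In this section we bound $\Theta(F)$ from below in terms of $b(F)$. For a
vertex $v$, let $\Theta_v(F)$ be the sum of $b(F/Y)$ over the thetas
$Y\subseteq F$ that have $v$ as a branch vertex.

\begin{lem}\label{lem:local}
Let $v$ be a vertex of degree $d$ in a graph $F$. If there is no loop at $v$
and $F-v$ is connected, then $\Theta_v(F)\ge\frac12(d-2)\,b(F)$.
\end{lem}
\begin{proof}
We use induction on the number of edges. We may assume that $d\ge3$ and that
$F$ is bridgeless, since otherwise the right side is at most zero. Deleting a
loop changes neither side, so we may also assume that $F$ has no loops.

Suppose that an edge $g$ lies on a cycle of $F-v$. By Lemma~\ref{lem:b}\,a),
the function $\Theta_v$ is the transform of
\[
 [\beta(X)=2\text{ and $v$ has degree three in }X^\circ],
\]
while $b$ is the transform of $[\beta(X)=0]$. Contracting $g$ in a set $X\ni g$
preserves the cycle rank and does not change which other edges are bridges. As
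$g$ is not incident with $v$, it preserves both brackets. It also preserves
$r(F)-r(X)$, and we have $r(F-g)=r(F)$. Splitting each transform according to
whether $g\in X$ gives
\[
 b(F)=b(F-g)+b(F/g),\qquad
 \Theta_v(F)=\Theta_v(F-g)+\Theta_v(F/g).
\]
Both smaller graphs satisfy the hypotheses with the same $d$, so the inequality
follows by induction.

It remains to treat the case in which $F-v$ is a tree. Every cycle then passes
through $v$, and so $v$ is a branch vertex of every theta. Let $w\ne v$ be a
vertex, of degree $k_w\ge2$. Summing Lemma~\ref{lem:b}\,c) over the edges at
$w$ gives
\[
 \sum_{C\ni w}b(F/C)=\tfrac12k_w\,b(F),
\]
where $C$ runs over the cycles through $w$. Fix such a cycle $C$ and one of the
$k_w-2$ edges $e\notin C$ at $w$. Lemma~\ref{lem:b}\,c), applied to $e$ in
$F/C$, says that $b(F/C)$ is the sum of $b(F/Y)$ over the bridgeless sets
$Y\supseteq C\cup\{e\}$ of cycle rank two. The vertex $w$ has degree at least
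three in such a set $Y$. Two cycles cannot meet only in $w$, since both contain
$v$. So $Y$ is a theta with branch vertex $w$. Each such theta arises from
exactly three pairs $(C,e)$. Hence
\[
 \Theta_w(F)=\frac{k_w(k_w-2)}6\,b(F)\ge\frac{k_w-2}2\,b(F).
\]
Finally, $\Theta_v(F)=\sum_{w\ne v}\Theta_w(F)$, and
$\sum_{w\ne v}(k_w-2)=d-2$ because $F-v$ is a tree.
\end{proof}

\begin{cor}\label{cor:block}
If $F$ is a block of cycle rank $\beta\ge1$, then
\[
 \Theta(F)\ge\tfrac12(\beta-1)\,b(F)
 \qquad\text{and}\qquad
 P_F(2)\ge(\beta+1)\,b(F).
\]
\end{cor}
\begin{proof}
The first inequality is trivial for a loop. In any other block,
Lemma~\ref{lem:local} applies at every vertex, and
\[
 2\Theta(F)=\sum_v\Theta_v(F)\ge\tfrac12b(F)\sum_v(\deg v-2)=(\beta-1)\,b(F).
\]
Since $P_F(0)=0$, we then have
\[
 P_F(2)=P_F(2)+P_F(0)=2\sum_{k\text{ even}}b_k(F)
 \ge2b(F)+2\Theta(F)\ge(\beta+1)\,b(F).\qedhere
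\]
\end{proof}

\section{Bounds on the average weight}\label{sec:bounds}

We compare $W$ with the positive functions
\[
 W_0(X)=2^{1-\beta(X)}-[\beta(X)=0],\qquad
 W_1(X)=W_0(X)+\tfrac12\vartheta(X).
\]
Thus $W_0=\min(1,2^{1-\beta})$. By Lemma~\ref{lem:U}, a connected graph $C$ has
$W_1(C)=2^{1-\beta(C)}$ if $C\in\U$, and $W_1(C)=1$ otherwise. By \eqref{eq:W}
and Lemma~\ref{lem:transform}\,a), the transform of $W-W_0$ is
\[
 \kappa(F)=P_F(1)-2^{-\beta(F)}P_F(2).
\]

\begin{lem}\label{lem:kupper}
Every graph $F$ satisfies $0\le\kappa(F)\le\frac12\Theta(F)$.
\end{lem}
\begin{proof}
The first inequality holds because $P_F$ has nonnegative coefficients and
degree at most $\beta(F)$. If $F$ has a bridge or has no edges, then
$\kappa(F)=0$. If $F$ is a block of cycle rank $\beta\ge1$, then
Corollary~\ref{cor:block} gives
\[
 \kappa(F)\le\Bigl(1-\frac{\beta+1}{2^\beta}\Bigr)b(F)
 \le\frac{\beta-1}4\,b(F)\le\frac12\Theta(F).
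\]
The middle step is an equality for $\beta\le3$, uses $11/16\le3/4$ for
$\beta=4$, and is clear for $\beta\ge5$.

Now let $F$ be bridgeless with blocks $F_i$. Put $x_i=b(F_i)$ and
$y_i=x_i-\kappa(F_i)$, so that $0\le y_i\le x_i$. By (T1),
\[
 \kappa(F)=\prod_ix_i-\prod_iy_i
 \le\sum_i(x_i-y_i)\prod_{j\ne i}x_j
 \le\frac12\sum_i\Theta(F_i)\prod_{j\ne i}b(F_j).
\]
Every theta lies in a single block, so the last sum is $\Theta(F)$ by
Lemma~\ref{lem:b}\,b) and (T1).
\end{proof}

\begin{lem}\label{lem:klower}
Every graph $F$ satisfies
\[
 \kappa(F)+\sum_{k\ge2}\bigl(\tfrac12+2^{1-k}\bigr)b_k(F)\ge\tfrac32\Theta(F).
\]
\end{lem}
\begin{proof}
All terms on the left are nonnegative, so we may assume $\Theta(F)>0$. Then $F$
contains a theta, and $F$ is bridgeless since $b_2(F)>0$. Write
$\beta=\beta(F)$ and $P_F(y)=\sum_{j=1}^\beta t_jy^j$, where $t_j\ge0$ and
$t_\beta=1$.

If $\beta=2$, then $F$ is a theta and $P_F=y+y^2$. Here $\kappa=1/2$ and
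$b_2=\Theta=1$, so equality holds. If $\beta=3$ and $F$ has more than one
block, its blocks are a theta and a cycle. Then $P_F=y^2+y^3$, $b_2=4$ and
$\Theta=1$, so the inequality holds.

In the other cases we use $\Theta\le b_2$ and $b_k=\sum_jt_j\binom jk$. It
suffices to show that $\sum_jc_jt_j\ge0$, where
\[
 c_j=1-2^{j-\beta}-\frac12\binom j2
     +\sum_{k\ge3}\bigl(\tfrac12+2^{1-k}\bigr)\binom jk .
\]
We have
\[
 c_1=1-2^{1-\beta},\qquad c_2=\tfrac12-2^{2-\beta},\qquad
 c_3=\tfrac14-2^{3-\beta},
\]
and $c_j\ge\frac34\binom j3-\frac12\binom j2\ge0$ for $4\le j\le\beta$. There
are three cases.
\begin{enumerate}[a)]
\item If $\beta=3$ and $F$ is a block, then $\sum_jc_jt_j=\frac34(t_1-1)\ge0$
by (T3).
\item If $\beta=4$, then (T2) gives $1-t_3+t_2-t_1\ge0$, and so
$t_2-t_3\ge-1$. Hence
$\sum_jc_jt_j=\frac78t_1+\frac14(t_2-t_3)+\frac58>0$.
\item If $\beta\ge5$, then every $c_j$ is nonnegative.\qedhere
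\end{enumerate}
\end{proof}

From now on $\gamma=\log_2(4/3)=0.4150\ldots$. For a connected graph $H$, let
$\rho(H)$ be the proportion of its connected spanning subgraphs that are not in
$\U$.

\begin{lem}\label{lem:average}
Let $H$ be a connected graph and let $\rho=\rho(H)$. Then
\begin{enumerate}[a)]
\item $0<\avg{W_0}_H\le\avg W_H\le\avg{W_1}_H$;
\item $\avg W_H\ge(3\rho-1)/2$;
\item $\rho^2\le\avg W_H\le\rho^\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Part a) follows from Lemmas~\ref{lem:transform}\,b) and~\ref{lem:kupper}. For
b), consider
\[
 h=W-1+\tfrac32\bigl([\beta\ge2]-\vartheta\bigr)
  =(W-W_0)+\sum_{k\ge2}\bigl(\tfrac12+2^{1-k}\bigr)[\beta=k]-\tfrac32\vartheta .
\]
Its transform is nonnegative by Lemma~\ref{lem:klower}, so $\avg h_H\ge0$. By
Lemma~\ref{lem:U}, this says that $\avg W_H-1+\frac32(1-\rho)\ge0$.

If $\rho\ge1/2$, then $(3\rho-1)/2\ge\rho^2$. If $\rho\le1/2$, we use instead
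that $W_0\ge1/2$ on connected graphs outside $\U$, so that
$\avg W_H\ge\rho/2\ge\rho^2$. This proves the lower bound in c).

For the upper bound, order the edges of $H$ and group the connected spanning
subgraphs by their minimum spanning tree. The group of a tree $S$ is
$\{S\cup Z:Z\subseteq J\}$, where $J$ consists of the edges outside $S$ that
come last on their fundamental cycles. Note that $\beta(S\cup Z)=|Z|$. Let
$j=|J|$, and let $\tau$ be the number of two-element sets $Z\subseteq J$ with
$\vartheta(S\cup Z)=1$. In this group, the mean of $W_1$ and the proportion of
graphs outside $\U$ are respectively
\[
 2^{-j}\bigl(2(3/2)^j-1+\tau/2\bigr)
 \qquad\text{and}\qquad
 2^{-j}(1+j+\tau).
\]
We claim that the first is at most the $\gamma$th power of the second. Since
$2^{-\gamma}=3/4$, the claim is
\begin{equation}\label{eq:numeric}
 2+(\tau/2-1)(2/3)^j\le(1+j+\tau)^\gamma .
\end{equation}
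The left side is affine in $\tau$ and the right side is concave, so it is
enough to check $\tau=0$ and $\tau=\binom j2$. The small cases are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccccc}
 (j,\tau)&(0,0)&(1,0)&(2,0)&(3,0)&(4,0)&(2,1)&(3,3)\\\hline
 \text{left side}&1&4/3&14/9&46/27&146/81&16/9&58/27\\
 \text{right side}&1&4/3&>1.57&16/9&>1.9&16/9&>2.2
\end{array}
\]
If $\tau=0$ and $j\ge5$, the left side is less than $2<6^\gamma$. If
$\tau=\binom j2$ and $j\ge4$, the right side is at least $11^\gamma>2.7$. The
left side is then at most $2+160/243<2.7$, because $\binom j2(2/3)^j$ is
largest at $j=5$ and $j=6$. This proves \eqref{eq:numeric}. Averaging over the
groups in proportion to their sizes, and using the concavity of $x^\gamma$,
gives $\avg{W_1}_H\le\rho^\gamma$.
\end{proof}

\section{The proportion of unsatisfiable 2-CNFs}\label{sec:main}

Let $\pi$ be the partition of the vertices of $G$ into the vertex sets of the
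components of $G_{1/2}$. Given $\pi$, the components are independent, and the
component on a part $B$ is a uniformly random connected spanning subgraph of
the induced graph $G[B]$. Also, a graph lies in $\U$ exactly when one of its
components does. Together with Theorem~\ref{thm:exact}, this gives
\begin{equation}\label{eq:partition}
 1-u(G)=\E\prod_{B\in\pi}\avg W_{G[B]},
 \qquad
 1-q(G)=\E\prod_{B\in\pi}\rho(G[B]).
\end{equation}
By Lemma~\ref{lem:average}\,a) the factors in the first product are positive,
so we can now estimate them separately.

\begin{lem}\label{lem:sandwich}
For every graph $G$, with $C$ running over the components of $G_{1/2}$,
\[
 \E\prod_{C:\,\beta(C)\ge2}2^{1-\beta(C)}
 \;\le\;1-u(G)\;\le\;
 \E\prod_{C:\,C\in\U}2^{1-\beta(C)}.
\]
If $G$ contains no theta, both inequalities are equalities.
\end{lem}
\begin{proof}
The outer expressions are $\E\prod_CW_0(C)$ and $\E\prod_CW_1(C)$. Condition
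each on $\pi$ as in \eqref{eq:partition} and apply
Lemma~\ref{lem:average}\,a). If $G$ contains no theta, then $W_0=W_1$ on its
subgraphs.
\end{proof}

\begin{thm}\label{thm:main}
Every graph $G$ satisfies
\begin{gather}
 \tfrac12\,q(G)\le u(G)\le\tfrac32\,q(G),\label{eq:linear}\\
 (1-q(G))^2\le1-u(G)\le(1-q(G))^{\log_2(4/3)}.\label{eq:power}
\end{gather}
The constants $1/2$, $3/2$ and $\log_2(4/3)$ are best possible, even among
simple graphs.
\end{thm}
\begin{proof}
The last product in Lemma~\ref{lem:sandwich} is at most $1/2$ if
$G_{1/2}\in\U$, and is $1$ otherwise. Hence $u(G)\ge q(G)/2$.

Let $R=\prod_{B\in\pi}\rho(G[B])$, so that $\E R=1-q(G)$. Define
$\varphi(x)=\max\{0,(3x-1)/2\}$ on $[0,1]$. Then
$\varphi(x)\varphi(y)\ge\varphi(xy)$. This is clear if $xy\le1/3$, and
otherwise $x,y>1/3$ and the difference is $\frac34(1-x)(1-y)$. By
\eqref{eq:partition} and Lemma~\ref{lem:average}\,a) and b),
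\[
 1-u(G)\ge\E\varphi(R)\ge\tfrac12(3\,\E R-1)=1-\tfrac32q(G).
\]
This proves \eqref{eq:linear}. Lemma~\ref{lem:average}\,c) gives
$\E R^2\le1-u(G)\le\E R^\gamma$, and \eqref{eq:power} follows from Jensen's
inequality.

We turn to sharpness. The value of $P_F(2)$ is $2$ for a cycle, $4$ for two
cycles with at most one common vertex, $6$ for a theta, $24$ for $K_4$ and $14$
for $K_{1,1,3}$. The graph $K_4$ contains seven cycles and six thetas, and
$K_{1,1,3}$ contains six cycles and four thetas. Grouping the sum in
\eqref{eq:W} by $\beta(F)$, we obtain the following weights.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l}
 X^\circ&W(X)\\\hline
 \text{a cycle}&1-(-1+1)=1\\
 \text{a theta}&\frac12-(1-3+\frac32)=1\\
 \text{two cycles with at most one common vertex}&\frac12-(1-2+1)=\frac12\\
 K_4&\frac14-(-1+7-9+3)=\frac14\\
 K_{1,1,3}&\frac14-(-1+6-6+\frac74)=-\frac12
\end{array}
\]
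Let $G$ be one of the four graphs, with $m$ edges. By Lemma~\ref{lem:U}, no
proper subgraph of $G$ is in $\U$, and every component of such a subgraph has
weight $1$. So $q(G)=2^{-m}$ and $u(G)=(1-W(G))2^{-m}$. The ratios $u/q$ for
the butterfly, the dumbbell, $K_4$ and $K_{1,1,3}$ are therefore $1/2$, $1/2$,
$3/4$ and $3/2$.

Finally, let $G=K_n$ and $m=\binom n2$. A fixed assignment satisfies a
proportion $(3/4)^m=2^{-\gamma m}$ of the signings, so
$1-u(G)\ge2^{-\gamma m}$. By Lemma~\ref{lem:U}, a subgraph outside $\U$ has at
most $2n$ edges, so $1-q(G)\le2^{-m+o(m)}$. Letting $n\to\infty$ shows that
$\gamma$ cannot be increased.
\end{proof}

\begin{rmk}
The retention probability $1/2$ in the definition of $q$ is forced. A
subdivided butterfly $G$ with $m$ edges has $u(G)=2^{-m-1}$ and
$\PP(G_p\in\U)=p^m$. These stay within constant factors of each other only for
$p=1/2$.
\end{rmk}

Since the constants do not depend on the graph, the support may itself be
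random.

\begin{cor}\label{cor:random}
Let $G$ be a random finite graph with any distribution, and let $\Phi$ be the
2-CNF given by a uniformly random signing of $G$. Then \eqref{eq:linear} and
\eqref{eq:power} hold with $u(G)$ replaced by
$\PP(\Phi\text{ is unsatisfiable})$ and $q(G)$ replaced by the unconditional
probability $\PP(G_{1/2}\in\U)$. Along any sequence of such models, one of these
probabilities tends to $0$, or to $1$, if and only if the other does.
\end{cor}
\begin{proof}
Take expectations in Theorem~\ref{thm:main}, using the convexity of $x^2$ and
the concavity of $x^\gamma$.
\end{proof}

Results on random subgraphs now yield results on 2-SAT. For example, the
unsatisfiable half of the classical threshold theorem extends from complete
graphs to all simple graphs of large minimum degree.

\begin{cor}\label{cor:degree}
Fix $\eta>0$. Let $G$ be a simple graph of minimum degree $d\ge2+\eta$, and let
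$p=(2+\eta)/d$. The probability that a uniformly random signing of $G_p$ is
satisfiable tends to $0$ as $d\to\infty$, uniformly in $G$.
\end{cor}
\begin{proof}
Frieze and Krivelevich~\cite[Theorem~1]{FK} proved that, for fixed $\eta'>0$,
the probability that $G_{(1+\eta')/d}$ is planar tends to $0$ as $d\to\infty$,
uniformly over simple graphs of minimum degree $d$. A nonplanar graph has a
component of cycle rank at least four, so it lies in $\U$. Since $(G_p)_{1/2}$
is distributed as $G_{p/2}$, the result follows from
Corollary~\ref{cor:random} with $\eta'=\eta/2$.
\end{proof}

\section{Conclusion -- relation between our result and classical random 2-SAT}
\label{sec:conclusion}

\subsection{The scaling window}

Take the support to be the binomial random graph $G(n,p)$ with
$p=2(1+\lambda n^{-1/3})/n$, so that there are about $n+\lambda n^{2/3}$
clauses. Keeping each edge with probability $1/2$ gives a random graph in its
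critical window. Every nonplanar graph is in $\U$, and every graph in $\U$ has
a component with more than one cycle. The probabilities of both of these
properties pass from $0$ to $1$ across that window~\cite{LPW}.
Corollary~\ref{cor:random} therefore explains why the 2-SAT window
of~\cite{BBCKW} has the same width as the window of the random graph. It shows
that the agreement owes nothing to the symmetry of the complete graph, provided
that the percolation event is taken to be membership in $\U$.

\subsection{What the comparison does not determine}

Inside a window, our inequalities bound the probability of satisfiability but
do not identify its limit, as~\cite{Ra} does for the classical model. They also
require independent uniform signs, so they do not cover models with biased
literals. Finally, we do not claim that the exponent $2$ in \eqref{eq:power} is
best possible. The graph $K_{1,1,3}$ has $1-u=1-\frac32q<(1-q)^{3/2}$, so the
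least valid exponent lies in $(3/2,2]$. We leave its value open.

\end{document}
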